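\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Range}{Range}

\title{A Globally Convergent Newton--Kleinman Method for the\\ Stabilizing Solution of the T-Riccati Equation\\ without Sign Conditions}
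\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical global convergence theorems for Newton's method on Riccati equations need coefficients that respect an order, either entrywise or semidefinite. We remove this requirement for the stabilizing solution of the real nonsymmetric T-Riccati equation. To an equation of order $n$ we attach a symmetric Riccati equation of order $2n$ with a stable linear part and a semidefinite quadratic term. Whenever the T-Riccati equation has a stabilizing solution, that solution is an explicit linear fractional function of the stabilizing solution of the auxiliary equation. The Newton--Kleinman method for the auxiliary equation then never breaks down, and it yields approximations that converge quadratically. Inner residuals of arbitrary sign are tolerated if they are polynomially small in terms of a condition number $\kappa$ and of the target accuracy $\varepsilon$, and $\mathcal O(\log^2\kappa+\log\log(1/\varepsilon))$ steps suffice. The construction also gives a necessary and sufficient condition for existence. If the zero matrix is stabilizing, sparsity and low rank of the data are retained. The convergence results hold as well for ordinary nonsymmetric Riccati equations and for symmetric ones with indefinite terms. The analysis is in exact arithmetic.
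\end{abstract}

\section{Introduction}\label{sec:intro}
Given $A,B,C,D\in\RR^{n\times n}$, we study the nonsymmetric T-Riccati equation
\begin{equation}\label{eq:TR}
\cR_T(X):=DX+X^TA-X^TBX+C=0 .
\end{equation}
Put $A_X:=A-BX$ and $D_X:=D-X^TB$. A real matrix $X$ is called \emph{stabilizing} if $D_X$ is nonsingular and the spectral radius $\rho(D_X^{-T}A_X)$ is less than one. We want to compute the stabilizing solution $X_*$ of \eqref{eq:TR}, in particular when $A,D$ are large and sparse and $B,C$ have low rank.

Benner and Palitta \cite{BP} began the numerical analysis of \eqref{eq:TR}, motivated by equilibrium models in macroeconomics. They assume that $B\ge0$ and $C\le0$ entrywise, that $X\mapsto DX+X^TA$ is represented by a nonsingular M-matrix, and that $\cR_T(\bar Y)>0$ for some $\bar Y\ge0$. Newton's method then converges from zero to the minimal nonnegative solution. Their analysis of the inexact method, which is the one needed for large $n$, also asks for entrywise nonnegative inner residuals and for step sizes bounded away from zero. These hypotheses are restrictive. For $n\ge2$ they force $A\le0$ (Lemma~\ref{lem:nonneg}), which excludes the test problems of \cite{BP}. The methods of \cite{BIMP,IMP} need no sign conditions, but they work with a dense pencil of order $2n$.

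The same gap is present for ordinary Riccati equations. Newton's method is globally convergent when the quadratic term is semidefinite \cite{Kleinman,LR}, and it converges from zero in the M-matrix case \cite{GuoLaub}. Line searches and inexact solves have been studied in the former setting \cite{BB,FHS,BHSW}. For a symmetric indefinite quadratic term, the recursion of \cite{Lanzon} and its low-rank version \cite{BHW} solve a sequence of Riccati equations, and they require a semidefinite constant term and a semidefinite solution. Newton's method is applied directly to large indefinite equations in \cite{SW}, and a fixed-point iteration for large nonsymmetric equations is developed in \cite{GuoLiang}. A line search alone cannot close the gap. Example~\ref{ex:fail} is an equation of order two with a stabilizing solution, for which Newton's method from a stabilizing initial guess misses that solution under every choice of step sizes in $[0,2]$.

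In this paper we show that an order is always available after doubling the dimension. We construct one symmetric Riccati equation of order $2n$ with a semidefinite quadratic term, and we prove the following.
\begin{itemize}
\item Under a nonsingularity condition that is itself necessary, $X_*$ exists if and only if the auxiliary equation has a stabilizing solution and a certain spectral radius is less than one. In that case $X_*$ is given by an explicit formula (Theorem~\ref{th:exist}).
\item If $X_*$ exists, the Newton--Kleinman method for the auxiliary equation is monotone. The approximations to $X_*$ that it provides are defined at every step and converge quadratically (Theorem~\ref{th:conv}).
\item If $X_*$ exists, all the Lyapunov equations may be solved inexactly, with sufficiently small residuals of any sign. The number of steps is polylogarithmic in a condition number (Theorem~\ref{th:inexact}).
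\end{itemize}
If the zero matrix is stabilizing, which is the usual hypothesis for large-scale Newton--Kleinman methods, every step retains the sparse plus low-rank structure of the data. To our knowledge, no Newton-type method with these properties was available without sign conditions, either for \eqref{eq:TR} or for ordinary nonsymmetric and indefinite Riccati equations.

The construction writes $X_*$ as the solution operator of a linear boundary value problem and solves that problem by least squares. It has several relatives. Passing from a nonsymmetric symbol $W$ to the spectral factorization of $W^*W$ is used in \cite{GKR} to compute Wiener--Hopf indices. Coupling conditions of the form ``$I-PQ$ is nonsingular'' are familiar from \cite{BallRan} and from $H_\infty$ control \cite{ZDG}. A stable invariant subspace can also be obtained as the kernel of the solution of an algebraic Bernoulli equation, see, e.g., \cite{BBQ}, but Newton's method for that equation would need an initial feedback that moves $n$ unstable eigenvalues. Our auxiliary equation has a stable linear part by construction.

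The paper is arranged as follows. Section~\ref{sec:exist} contains the auxiliary equation and the existence theorem. The iteration is introduced in section~\ref{sec:NK} and its convergence is proved in section~\ref{sec:conv}. Inexact solves are treated in section~\ref{sec:large} and the low-rank structure in section~\ref{sec:impl}. Section~\ref{sec:ex} gives the counterexample and the applications to other Riccati equations, and section~\ref{sec:concl} concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^2}$ for the norm of $L^2(0,\infty)$. The symbols $\ge$ and $\succeq$ denote the entrywise and the semidefinite order. A matrix is \emph{stable} if its eigenvalues have negative real parts, and $[M;N]$ is $M$ stacked on top of $N$. Following \cite{BIMP} we use the matrix
\[
M:=\begin{bmatrix}C&D\\A&-B\end{bmatrix},\qquad\text{and we put}\quad S:=M^T+M,\quad K:=M^T-M .
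\]
From Theorem~\ref{th:exist} on, the following assumption is in force.

\begin{assumption}\label{ass}
The matrix $K$ is nonsingular, and $H:=-K^{-1}S$ is written as
\begin{equation}\label{eq:split}
H=H_0+UV^T,\qquad H_0=\begin{bmatrix}A_1&0\\0&-A_2^T\end{bmatrix},\quad U=\begin{bmatrix}U_1\\U_2\end{bmatrix},\quad V=\begin{bmatrix}V_1\\V_2\end{bmatrix},
\end{equation}
where $A_1,A_2\in\RR^{n\times n}$ are stable and $U,V\in\RR^{2n\times r}$.
\end{assumption}

This costs no generality. By Lemma~\ref{lem:sub}, $K$ is nonsingular whenever $X_*$ exists. A splitting \eqref{eq:split} is always available, for instance with $A_1=A_2=-I$ and $r=2n$. Lemma~\ref{lem:split} gives one with small $r$ for large-scale problems.

\section{Existence and uniqueness of a stabilizing solution}\label{sec:exist}
We first restate the link between \eqref{eq:TR} and deflating subspaces, established in \cite{BIMP}, in the form that we need. Let $\cE$ be the invariant subspace of $H$ that belongs to its eigenvalues with negative real part.

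\begin{lemma}\label{lem:sub}
If \eqref{eq:TR} has a stabilizing solution, then $K$ is nonsingular. If $K$ is nonsingular, then $H$ is similar to $-H^T$, and $X$ is a stabilizing solution if and only if
\begin{equation}\label{eq:graph}
H\text{ has no eigenvalue on the imaginary axis}\quad\text{and}\quad\cE=\Range[I;X].
\end{equation}
In particular, there is at most one stabilizing solution.
\end{lemma}
\begin{proof}
By the Cayley transform, $X$ is stabilizing if and only if $D_X^T-A_X$ is nonsingular and
\[
\Lambda_X:=-(D_X^T-A_X)^{-1}(D_X^T+A_X)
\]
is stable. If $X$ solves \eqref{eq:TR}, then
\[
\begin{bmatrix}I&0\\X&I\end{bmatrix}^TM\begin{bmatrix}I&0\\X&I\end{bmatrix}=\begin{bmatrix}0&D_X\\A_X&-B\end{bmatrix}.
\]
Hence $K$ is nonsingular exactly when $D_X^T-A_X$ is, and in that case $H[I;X]=[I;X]\Lambda_X$. Moreover $H^TK+KH=0$, so $H$ is similar to $-H^T$. It follows that a stabilizing solution satisfies \eqref{eq:graph}.

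Conversely, assume \eqref{eq:graph} and let $z_1,z_2\in\cE$. The function $(e^{Ht}z_1)^TKe^{Ht}z_2$ is constant and tends to zero, so $z_1^TKz_2=0$. Then $z_1^TSz_2=-z_1^TKHz_2=0$ as well. Since $2M=S-K$, we get $\cR_T(X)=[I;X]^TM[I;X]=0$. The matrix $\Lambda_X$ represents $H$ on $\cE$ and is therefore stable.
\end{proof}

\begin{lemma}\label{lem:split}
Let $K$ be nonsingular and let the zero matrix be stabilizing. Then \eqref{eq:split} holds with
\[
A_1=-(D^T-A)^{-1}(D^T+A),\qquad A_2=-(D^T+A)(D^T-A)^{-1},\qquad r\le2(\rank B+\rank C).
\]
\end{lemma}
\begin{proof}
The matrix $A_1=\Lambda_0$ is stable and $A_2$ is similar to it. Write $M=M_0+M_1$ with $M_1=\diag(C,-B)$. Then $H_0=-(M_0^T-M_0)^{-1}(M_0^T+M_0)$, and so
\begin{equation}\label{eq:lowrank}
H-H_0=-K^{-1}(S+KH_0)=-K^{-1}\bigl(M_1(I-H_0)+M_1^T(I+H_0)\bigr).
\end{equation}
The right-hand side has rank at most $2\rank M_1$.
\end{proof}

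Any other stabilizing initial guess $X_0$ is reduced to this case by the substitution $X=X_0+X'$, which replaces $A,C,D$ by $A_{X_0},\cR_T(X_0),D_{X_0}$. The next lemma shows that the setting of \cite{BP} is included.

\begin{lemma}\label{lem:nonneg}
Let $n\ge2$ and let $X\mapsto DX+X^TA$ be represented by a nonsingular M-matrix. Then $A\le0$ and the zero matrix is stabilizing. If also $B\ge0$, $C\le0$ and $\cR_T(\bar Y)>0$ for some $\bar Y\ge0$, then the minimal nonnegative solution is the stabilizing solution.
\end{lemma}
\begin{proof}
Entry $(i,j)$ of $DX+X^TA$ is $\sum_kD_{ik}X_{kj}+\sum_kA_{kj}X_{ki}$. For $i\ne j$ the two sums involve different unknowns. Hence $A\le0$ and $D$ is a Z-matrix. By standard facts on M-matrices and regular splittings \cite{BermanP}, $D$ is a nonsingular M-matrix and the map $X\mapsto-D^{-1}X^TA$ has spectral radius less than one. The square of this map is $X\mapsto D^{-1}A^TXD^{-T}A$, whose spectral radius is $\rho(D^{-T}A)^2$. This proves the first claim.

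Under the additional hypotheses, the minimal nonnegative solution $X$ exists and $Y\mapsto D_XY+Y^TA_X$ is represented by a nonsingular M-matrix \cite[sections 2 and 3.1]{BP}. Apply the first claim to $D_X$ and $A_X$.
\end{proof}

We now define the auxiliary equation. Let $P\succeq0$ be the solution of the Lyapunov equation
\begin{equation}\label{eq:P}
A_2P+PA_2^T+V_2V_2^T=0,
\end{equation}
and set
\begin{equation}\label{eq:data}
\cA=\begin{bmatrix}A_1&0\\-V_2V_1^T&A_2\end{bmatrix},\quad
\cB=\begin{bmatrix}U_1\\V_2+PU_2\end{bmatrix},\quad
\cC=\begin{bmatrix}-V_1\\U_2\end{bmatrix},\quad
\cQ=\begin{bmatrix}V_1V_1^T&0\\0&0\end{bmatrix}.
\end{equation}
The matrix $\cA$ is stable. The \emph{auxiliary equation}, for a symmetric $Y$ of order $2n$, is
\begin{equation}\label{eq:aux}
\cF(Y):=\cA^TY+Y\cA+\cQ-F_Y^TF_Y=0,\qquad F_Y:=\cB^TY+\cC^T .
\end{equation}
A solution $Y_*$ is stabilizing if $\cA_*:=\cA-\cB F_*$ is stable, where $F_*:=F_{Y_*}$. We partition $Y$ into blocks $Y_{ij}$ conformally with $\cA$.

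We recall two classical facts, valid for any equation of the form \eqref{eq:aux} with $\cA$ stable. Define
\[
\Psi(\omega):=(i\omega I-\cA)^{-1}\cB,\qquad\Pi(\omega):=I+\cC^T\Psi+\Psi^*\cC+\Psi^*\cQ\Psi .
\]
First, a stabilizing solution exists if and only if $\Pi(\omega)\succ0$ for all real $\omega$, and it is unique \cite[Theorem 13.19]{ZDG}. Second, let $\dot\theta=\cA\theta+\cB w$ and $g(\theta,w):=\theta^T\cQ\theta+2\theta^T\cC w+w^Tw$. Completing the square gives $g+\frac{d}{dt}\theta^TY_*\theta=\|w+F_*\theta\|^2$. Therefore
\begin{equation}\label{eq:LQ}
\theta(0)^TY_*\theta(0)=\min_{w\in L^2}\int_0^\infty g(\theta,w)\,dt,\qquad\Pi=(I+F_*\Psi)^*(I+F_*\Psi),
\end{equation}
and the minimum is attained.

\begin{theorem}\label{th:exist}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] Equation \eqref{eq:aux} has a stabilizing solution $Y_*$ if and only if $H$ has no eigenvalue on the imaginary axis.
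\item[(ii)] In that case $Y_{*,22}\preceq0$ and $\rho_*:=\rho(PY_{*,22})\le1$. Moreover, $\rho_*<1$ if and only if $\cE$ contains no nonzero vector of the form $[0;y]$.
\item[(iii)] The T-Riccati equation \eqref{eq:TR} has a stabilizing solution if and only if $Y_*$ exists and $\rho_*<1$. The solution is then
\begin{equation}\label{eq:formula}
X_*=-(I+Y_{*,22}P)^{-1}Y_{*,21}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
For an input $w$ consider the three differential equations
\begin{equation}\label{eq:ode}
\dot x=A_1x+U_1w,\qquad\dot y=-A_2^Ty+U_2w,\qquad\dot\xi=A_2\xi+V_2v+PU_2w,
\end{equation}
where $v:=w-V_1^Tx$. Put $z=[x;y]$, $\theta=[x;\xi]$ and $e:=w-V^Tz=v-V_2^Ty$. Then
\[
\dot z=Hz+Ue,\qquad\dot\theta=\cA\theta+\cB w,\qquad g(\theta,w)=\|v\|^2+2w^TU_2^T\xi .
\]
From \eqref{eq:ode} and \eqref{eq:P},
\[
\tfrac{d}{dt}\,y^T\xi=w^TU_2^T\xi+y^TV_2v+y^TPU_2w,\qquad\tfrac{d}{dt}\,y^TPy=\|V_2^Ty\|^2+2y^TPU_2w .
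\]
These combine into the identity on which the proof rests:
\begin{equation}\label{eq:energy}
g(\theta,w)=\|e\|^2+\frac{d}{dt}\bigl(2y^T\xi-y^TPy\bigr).
\end{equation}

Apply the Hermitian form of \eqref{eq:energy} to solutions of \eqref{eq:ode} that are proportional to $e^{i\omega t}$. The bracket is then constant, and we obtain
\begin{equation}\label{eq:popov}
\Pi(\omega)=W(\omega)^*W(\omega),\qquad W(\omega):=I-V^T(i\omega I-H_0)^{-1}U .
\end{equation}
Since $\det W(\omega)=\det(i\omega I-H)/\det(i\omega I-H_0)$, this proves (i).

Assume from now on that $Y_*$ exists. Given $w\in L^2$, we solve \eqref{eq:ode} with $x(0)=x_0$, $\xi(0)=\xi_0$, and with the unique square integrable $y$, namely
\[
y(t)=-\int_t^\infty e^{A_2^T(\tau-t)}U_2w(\tau)\,d\tau .
\]
The value $y_0:=y(0)$ depends only on $w$, and $e$ does not depend on $\xi_0$. If $e=0$, then $[x_0;y_0]\in\cE$. Conversely, each $z_0\in\cE$ arises in this way, from $w=V^Te^{Ht}z_0$. Integrating \eqref{eq:energy} and using \eqref{eq:LQ}, we find
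\begin{equation}\label{eq:value}
[x_0;\xi_0]^TY_*[x_0;\xi_0]=\min_{w\in L^2}\bigl\{\|e\|_{L^2}^2+y_0^TPy_0-2y_0^T\xi_0\bigr\}.
\end{equation}
The choice $x_0=0$, $w=0$ shows that $Y_{*,22}\preceq0$. For symmetric $Y$ define
\[
\widehat Y:=\begin{bmatrix}Y_{11}&Y_{12}P\\PY_{21}&P+PY_{22}P\end{bmatrix}.
\]
Taking $\xi_0=P\eta$ in \eqref{eq:value} gives
\begin{equation}\label{eq:lsq}
[x_0;\eta]^T\widehat Y_*[x_0;\eta]=\min_{w\in L^2}\bigl\{\|e\|_{L^2}^2+\|P^{1/2}(y_0-\eta)\|^2\bigr\}\ge0 .
\end{equation}
Let $\Gamma:=-P^{1/2}Y_{*,22}P^{1/2}\succeq0$, so that $\rho_*=\|\Gamma\|$. The $(2,2)$ block of $\widehat Y_*$ is $P^{1/2}(I-\Gamma)P^{1/2}$, and $\Range\Gamma\subseteq\Range P^{1/2}$. Thus \eqref{eq:lsq} yields $\rho_*\le1$.

Suppose that $\rho_*=1$. Then the left-hand side of \eqref{eq:lsq} vanishes for $x_0=0$ and some $\eta$ with $P\eta\ne0$. The minimizer satisfies $e=0$ and $Py_0=P\eta$, so $[0;y_0]$ is a nonzero vector of $\cE$.

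Next let $[x_0;y_0]$ be any vector of $\cE$. Using in \eqref{eq:value} the input for which $e=0$, we see that
\[
f(\xi):=y_0^TPy_0-2y_0^T\xi-[x_0;\xi]^TY_*[x_0;\xi]\ge0\qquad\text{for all }\xi .
\]
On the other hand, $f(Py_0)=-[x_0;y_0]^T\widehat Y_*[x_0;y_0]\le0$ by \eqref{eq:lsq}. Hence $f$ and its gradient vanish at $Py_0$. As $\widehat Y_*\succeq0$, this means that
\begin{equation}\label{eq:kernel}
\widehat Y_*[x_0;y_0]=0,\qquad Y_{*,21}x_0+(I+Y_{*,22}P)y_0=0 .
\end{equation}
If $\rho_*<1$, then $I+Y_{*,22}P$ is nonsingular, and \eqref{eq:kernel} shows that $\cE\subseteq\Range[I;X_*]$ with $X_*$ as in \eqref{eq:formula}. This completes (ii).

If a stabilizing solution exists, then \eqref{eq:graph}, (i) and (ii) show that $Y_*$ exists, that $\rho_*<1$, and that the solution is \eqref{eq:formula}. Conversely, let $Y_*$ exist with $\rho_*<1$. The matrix $H$ is similar to $-H^T$ and has no imaginary eigenvalue, so $\dim\cE=n$. The inclusion above is therefore an equality, and Lemma~\ref{lem:sub} applies.
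\end{proof}

\section{The (inexact) Newton--Kleinman method}\label{sec:NK}
We apply Kleinman's iteration to \eqref{eq:aux}, starting from the zero feedback, and use \eqref{eq:formula} to read off approximations to $X_*$. For a feedback $F$ let
\[
\cQ_F:=\cQ-\cC F-F^T\cC^T+F^TF .
\]

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1.} Solve \eqref{eq:P}, form \eqref{eq:data} and set $F_0=0$. For $k=0,1,\dots$
\begin{enumerate}
\item Set $\cA_k=\cA-\cB F_k$ and compute a symmetric $Y_{k+1}$ with
\[
\cA_k^TY_{k+1}+Y_{k+1}\cA_k+\cQ_{F_k}=L_{k+1}.
\]
\item Set $F_{k+1}=\cB^TY_{k+1}+\cC^T$.
\item When an approximation is wanted, set $X_{k+1}=-(I+Y_{k+1,22}P)^{-1}Y_{k+1,21}$.
\end{enumerate}}}
\end{center}

Here $L_{k+1}$ is the residual left by the Lyapunov solver, and the \emph{exact} method has $L_{k+1}=0$. No line search is used, and step 3 does not feed back into the iteration.

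\subsection{A convergence result}\label{sec:conv}
We begin with the behavior of $Y_k$. For $L_k=0$, the monotone and quadratic convergence below is Kleinman's theorem \cite{Kleinman,LR}. Robustness to small errors is studied in \cite{PBJ}. We need explicit bounds, so we give a full proof. The bound on the number of steps comes from two classical tools of control theory, the return difference identity and Bode's integral.

\begin{proposition}\label{prop:K}
Consider any equation of the form \eqref{eq:aux} with $\cA$ stable and with a stabilizing solution $Y_*$. Let $\cA_*^TZ+Z\cA_*=-I$, and let $h\ge\|Z\|$ and $b\ge\|\cB\|_F$ be positive. For the iterates of steps 1 and 2 put $\epsilon_k:=hb^2\|Y_k-Y_*\|$, $\delta_k:=h^2b^2\|L_k\|$, and
\[
\nu:=2+\epsilon_1,\qquad\ell:=1+2\log(1+6\nu),\qquad k_*:=1+\lceil\ell\log(10^3\nu^2)\rceil .
\]
Suppose that $\delta_k\le\delta\le(10^4\ell\nu)^{-1}$ for all $k\ge1$. Then every $\cA_k$ is stable, and
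\[
\epsilon_{k_*+j}\le4\delta+2^{-2^j}\quad(j\ge1),\qquad\epsilon_{k+1}\le2\delta_{k+1}+2\epsilon_k^2\quad(k\ge k_*).
\]
If $L_k\to0$, then $Y_k\to Y_*$. If all $L_k$ vanish, then $Y_1\succeq Y_2\succeq\dots\succeq Y_*$.
\end{proposition}
\begin{proof}
Write $E_k=Y_k-Y_*$, $J_k=F_k-F_*$, $R_k=\cF(Y_k)$ and $\cL_k(Y)=\cA_k^TY+Y\cA_k$, and define $\cL_*$ likewise. Then $\cA_k=\cA_*-\cB J_k$, and $J_k=\cB^TE_k$ for $k\ge1$. For symmetric $Y$ we have
\[
\cL_k(Y)+\cQ_{F_k}=\cF(Y)+(F_k-F_Y)^T(F_k-F_Y).
\]
With $Y=Y_*$, $Y_k$ and $Y_{k+1}$ this gives
\begin{align}
\cL_k(E_{k+1})&=L_{k+1}-J_k^TJ_k&&(k\ge0),\label{eq:E1}\\
\cL_k(E_k)&=R_k-J_k^TJ_k,\qquad R_k\preceq L_k&&(k\ge1).\label{eq:E2}
\end{align}
These relations are preserved if we multiply $\cA_*$ and $\cA_k$ by $h$, $\cB$ by $1/b$, $J_k$ by $hb$, $E_k$ by $hb^2$, and $L_k,R_k$ by $h^2b^2$. The matrix $Z$ is then divided by $h$. We may therefore assume that $h=b=1$.

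\emph{Stability.} Let $c\ge0$. Since $\cL_k(Z)=-I-J_k^T\cB^TZ-Z\cB J_k$, completing the square in \eqref{eq:E1} and \eqref{eq:E2} gives
\begin{equation}\label{eq:lyapfun}
\cL_k(E_{k+1}+cZ)\preceq(\delta-c+c^2)I,\qquad\cL_{k+1}(E_{k+1}+cZ)\preceq(\delta-c+c^2)I .
\end{equation}
For $c=1/2$ the right-hand side is at most $-I/8$. If $\cA_k$ is stable, the first inequality shows that $N_{k+1}:=E_{k+1}+Z/2\succ0$, and the second then shows that $\cA_{k+1}$ is stable. As $\cA_0=\cA$ is stable, so is every $\cA_k$. The choice $c=2\delta$ gives
\begin{equation}\label{eq:lower}
E_k+2\delta Z\succeq0\qquad(k\ge1).
\end{equation}

\emph{Boundedness.} For $k\ge1$ we have
\begin{equation}\label{eq:diff}
\cL_k(E_k-E_{k+1})=R_k-L_{k+1}\preceq2\delta I .
\end{equation}
Together with $\cL_k(N_k)\preceq-I/8$, this yields $N_{k+1}\preceq(1+16\delta)N_k$. For $\delta=0$, this inequality and \eqref{eq:lower} are the asserted monotonicity. In general $16\delta k_*\le1$ and $\|N_1\|\le\nu$, so $\|E_k\|\le3\nu$ for $1\le k\le k_*$.

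\emph{Global decrease.} Fix $1\le k\le k_*$ and put
\[
t_k:=\trace(\cB^TE_k\cB),\qquad\Phi(\omega):=(i\omega I-\cA_*)^{-1}\cB,\qquad\Delta:=I+J_k\Phi .
\]
The equation for $Z$ gives $\Phi^*\Phi=\cB^TZ\Phi+\Phi^*Z\cB$, whence $\|\Phi\|\le2$. By Parseval's identity, $\frac1{2\pi}\int_\RR\|\Phi\|_F^2\,d\omega=\trace(\cB^TZ\cB)\le1$. From \eqref{eq:E2} we have $R_k=\cL_*(E_k)-J_k^TJ_k$, and therefore
\begin{equation}\label{eq:rd}
\Delta^*\Delta=I-\Phi^*R_k\Phi\succeq I-\delta\,\Phi^*\Phi .
\end{equation}
The eigenvalues $\lambda_j(\omega)$ of $\Delta^*\Delta$ thus lie in $[1/2,(1+6\nu)^2]$. They also satisfy $\sum_j(1-\lambda_j)_+\le\delta\|\Phi\|_F^2$, where $a_+=\max\{a,0\}$.

Now $\det\Delta=\det(i\omega I-\cA_k)/\det(i\omega I-\cA_*)$, and both matrices are stable. Integrating the logarithm factor by factor gives Bode's formula
\begin{equation}\label{eq:bode}
\frac1{2\pi}\int_\RR\sum_j\log\lambda_j\,d\omega=\trace\cA_*-\trace\cA_k=t_k .
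\end{equation}
Next we solve \eqref{eq:diff} for $E_k-E_{k+1}$ and use Parseval's identity. Since $(i\omega I-\cA_k)^{-1}\cB=\Phi\Delta^{-1}$ and $\|\Delta^{-1}\|^2\le2$, relation \eqref{eq:rd} gives
\[
t_k-t_{k+1}=\frac1{2\pi}\int_\RR\trace\bigl(\Delta^{-*}\Phi^*(L_{k+1}-R_k)\Phi\Delta^{-1}\bigr)d\omega\ge\frac1{2\pi}\int_\RR\sum_j\Bigl(1-\frac1{\lambda_j}\Bigr)d\omega-2\delta .
\]
For $\lambda\ge1$ we have $\log\lambda\le(1+\log\lambda)(1-1/\lambda)$. Hence
\[
1-\frac1\lambda\ge\frac{\log\lambda}{\ell}-2(1-\lambda)_+\qquad\text{for }\ \tfrac12\le\lambda\le(1+6\nu)^2 .
\]
With \eqref{eq:bode} we obtain $t_{k+1}\le(1-1/\ell)t_k+4\delta$. As $t_1\le\nu$, it follows that
\[
t_{k_*}+2\delta\le10^{-3}/\nu+6\ell\delta\le1.6\cdot10^{-3}/\nu .
\]
Every $N\succeq0$ satisfies $\|\cB^TN\|^2\le\|N\|\trace(\cB^TN\cB)$. Applying this to the matrix in \eqref{eq:lower} gives
\[
\|J_{k_*}\|\le\bigl((3\nu+2\delta)(t_{k_*}+2\delta)\bigr)^{1/2}+2\delta\le1/8 .
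\]

\emph{Local phase.} Write \eqref{eq:E1} as
\[
\cL_*(E_{k+1})=L_{k+1}-J_k^TJ_k+J_k^T\cB^TE_{k+1}+E_{k+1}\cB J_k .
\]
On symmetric matrices, $\cL_*^{-1}$ has norm $\|Z\|\le1$. So $\|J_k\|\le1/4$ implies
\[
\|J_{k+1}\|\le\epsilon_{k+1}\le2\delta_{k+1}+2\|J_k\|^2 .
\]
By induction, $\|J_{k_*+j}\|\le4\delta+\frac14 2^{-2^j}\le\frac14$ for $j\ge0$, and the same bound holds for $\epsilon_{k_*+j}$ when $j\ge1$. Both displayed estimates of the proposition follow. Finally, $\epsilon_{k+1}\le2\delta_{k+1}+\epsilon_k/2$ for $k>k_*$, which gives convergence when $L_k\to0$.
\end{proof}

The monotonicity of $Y_k$ is what protects step 3 from breakdown.

\begin{theorem}\label{th:conv}
Suppose that \eqref{eq:TR} has a stabilizing solution $X_*$, and take any splitting \eqref{eq:split}. Then the exact Algorithm~1 has the following properties.
\begin{itemize}
\item[(i)] Every $\cA_k$ is stable, and $X_k$ is well defined for every $k\ge1$.
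\item[(ii)] The matrices $Y_k$ decrease to $Y_*$, and $X_k\to X_*$. The convergence is quadratic in the sense that, for some constant $\gamma$ and all large $k$,
\[
\|X_k-X_*\|\le\gamma\|Y_k-Y_*\|,\qquad\|Y_{k+1}-Y_*\|\le\gamma\|Y_k-Y_*\|^2 .
\]
\item[(iii)] The computable matrices $\Sigma_k:=Y_{k,11}+Y_{k,12}PX_k$ are symmetric, decrease to zero, and satisfy
\[
(1-\rho_*)\,(X_k-X_*)^TP(X_k-X_*)\preceq\Sigma_k .
\]
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:exist}, $Y_*$ exists and $\rho_*<1$. Proposition~\ref{prop:K} with $\delta=0$ gives the claims on $\cA_k$ and $Y_k$. Since $Y_k\succeq Y_*$,
\[
G_k:=I+P^{1/2}Y_{k,22}P^{1/2}\succeq I-\Gamma\succeq(1-\rho_*)I .
\]
Hence $I+Y_{k,22}P$ has the inverse $I-Y_{k,22}P^{1/2}G_k^{-1}P^{1/2}$, and
\begin{equation}\label{eq:inv}
\|(I+Y_{k,22}P)^{-1}\|\le1+\frac{\|Y_k\|\,\|P\|}{1-\rho_*}.
\end{equation}
The same bound holds for $Y_*$. Using \eqref{eq:formula}, we get
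\[
X_k-X_*=-(I+Y_{k,22}P)^{-1}\,[0,\ I]\,(Y_k-Y_*)\,[I;PX_*].
\]
The sequence $Y_k$ is bounded, so (i) and (ii) follow.

For (iii), note that $\widehat Y_k\succeq\widehat Y_{k+1}\succeq\widehat Y_*\succeq0$ and $\widehat Y_k[I;X_k]=[\Sigma_k;0]$. Thus $\Sigma_k=[I;X_k]^T\widehat Y_k[I;X_k]$ is symmetric, and $x^T\Sigma_kx=\min_\eta[x;\eta]^T\widehat Y_k[x;\eta]$. This proves monotonicity. By \eqref{eq:kernel} we have $\widehat Y_*[I;X_*]=0$. Consequently $0\preceq\Sigma_k\preceq[I;X_*]^T\widehat Y_k[I;X_*]\to0$, and
\[
\Sigma_k\succeq[I;X_k]^T\widehat Y_*[I;X_k]=(X_k-X_*)^TP^{1/2}(I-\Gamma)P^{1/2}(X_k-X_*).\qedhere
\]
\end{proof}

\subsection{The large-scale setting}\label{sec:large}
For large $n$, neither \eqref{eq:P} nor the equations in step 1 can be solved exactly. We therefore allow nonzero residuals $L_k$, which may include the effect of low-rank truncation. We also allow a symmetric approximation $\widetilde P$ to replace $P$, both in \eqref{eq:data} and in step 3.

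Let $\kappa\ge2$ be any common upper bound for
\begin{equation}\label{eq:kappa}
\|H_0\|,\quad\|U\|_F,\quad\|V\|_F,\quad\|X_*\|,\quad\sup_{\omega\in\RR}\|(i\omega I-H_0)^{-1}\|,\quad\sup_{\omega\in\RR}\|(i\omega I-H)^{-1}\| .
\end{equation}
These quantities do not refer to the auxiliary equation. They can be expressed through
\[
\chi(M):=\|M\|\max_{|\zeta|=1}\|(M+\zeta M^T)^{-1}\| .
\]
Indeed, $S+i\omega K=(1-i\omega)(M+\zeta M^T)$ with $|\zeta|=1$, so $\|H\|$ and the last supremum in \eqref{eq:kappa} are at most $2\chi(M)$. For the splitting of Lemma~\ref{lem:split} the same holds for $H_0$ and $M_0$. Choosing $U$ and $V$ from a singular value decomposition of $H-H_0$, we may then take $\kappa$ polynomial in $\chi(M)$, $\chi(M_0)$, $\|X_*\|$ and $r$, with no explicit dependence on $n$.

\begin{theorem}\label{th:inexact}
There is an absolute constant $c$ with the following property. Suppose that \eqref{eq:TR} has a stabilizing solution $X_*$, and take any splitting \eqref{eq:split}, with $\kappa$ as in \eqref{eq:kappa}. Let $0<\delta\le\kappa^{-c}$, and run Algorithm~1 with
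\[
\|\widetilde P-P\|\le\delta,\qquad\|L_k\|\le\delta\quad(k\ge1).
\]
Then every $\cA_k$ is stable. For all $k\ge c\,(\log^2\kappa+\log\log(1/\delta))$, the matrix $X_k$ is well defined and
\[
\|X_k-X_*\|\le\kappa^c\delta .
\]
If moreover $\widetilde P=P$ and $L_k\to0$, then $X_k\to X_*$.
\end{theorem}
\begin{proof}
Call a quantity \emph{moderate} if it is at most $\kappa^{a}$, where $a$ is an absolute constant that does not depend on $c$. We repeatedly use the following consequence of Parseval's identity. If $N$ is stable and $\mu\ge1$ bounds both $\|N\|$ and $\sup_\omega\|(i\omega I-N)^{-1}\|$, then
\begin{equation}\label{eq:parseval}
\int_0^\infty\|e^{Nt}u\|^2dt\le\frac1{2\pi}\Bigl(4\mu^3+\frac2\mu\Bigr)\|u\|^2\le\mu^3\|u\|^2 ,
\end{equation}
as one sees by splitting the frequency integral at $|\omega|=2\mu$. In particular $\|P\|$ is moderate. So are $\|\cA\|$, $\|\cB\|_F$, $\|\cC\|$, $\|\cQ\|$ and $\sup_\omega\|(i\omega I-\cA)^{-1}\|$. Since $W^{-1}=I+V^T(i\omega I-H)^{-1}U$, identity \eqref{eq:popov} gives
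\[
\Pi\succeq2\pi_0I,\qquad\pi_0:=\tfrac12(1+\kappa^3)^{-2}.
\]

For $\tau\in[0,1]$, replace $P$ by $P+\tau(\widetilde P-P)$ in \eqref{eq:data}. Only $\cB$ changes, by at most $\kappa\delta$ in the Frobenius norm. Hence $\Pi$ changes by a moderate multiple of $\delta$, and $\Pi\succeq\pi_0I$ if $c$ is large enough. Each of these equations thus has a stabilizing solution $Y(\tau)$, and $Y(0)=Y_*$.

We bound $Y(\tau)$ through \eqref{eq:LQ}. The input $w=0$ and \eqref{eq:parseval} give a moderate upper bound. For a lower bound, split $\theta$ into the free response $e^{\cA t}\theta(0)$ and the response to $w$. Parseval's identity gives
\[
\int_0^\infty g(\theta,w)\,dt\ge\pi_0\|w\|_{L^2}^2-m\|\theta(0)\|\bigl(\|w\|_{L^2}+\|\theta(0)\|\bigr)
\]
with a moderate $m$. So $\|Y(\tau)\|$ is moderate, and so is the norm of the corresponding feedback $F_*$. By \eqref{eq:LQ} we have $\|(I+F_*\Psi)^{-1}\|^2\le1/\pi_0$, and
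\[
(i\omega I-\cA_*)^{-1}=\bigl(I-\Psi(I+F_*\Psi)^{-1}F_*\bigr)(i\omega I-\cA)^{-1}.
\]
By \eqref{eq:parseval}, the norm of the matrix $Z$ of Proposition~\ref{prop:K} is therefore moderate, uniformly in $\tau$.

The implicit function theorem shows that $Y(\tau)$ is differentiable, with $\cL_*(Y')=Y\cB'F_*+F_*^T\cB'^TY$. Hence $\|Y(1)-Y_*\|$ is at most a moderate multiple of $\delta$.

Algorithm~1 runs on the equation with $\tau=1$. The norm of $Y_1$ is moderate by \eqref{eq:parseval}. For large $c$, Proposition~\ref{prop:K} thus applies with moderate $h,b\ge1$ and moderate $\nu$, so that $k_*=\mathcal O(\log^2\kappa)$. It shows that every $\cA_k$ is stable and that
\begin{equation}\label{eq:Yerr}
\|Y_k-Y_*\|\le m'\delta\qquad\text{for }k\ge k_*+1+\log_2\log_2(1/\delta),
\end{equation}
with a moderate $m'$.

It remains to bound $1/(1-\rho_*)$. By \eqref{eq:graph} we have $[-X_*,\ I]H=H_+[-X_*,\ I]$, where $-H_+$ is stable. The norm of $H_+$ is moderate, and so is that of
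\[
(i\omega I-H_+)^{-1}=[-X_*,\ I](i\omega I-H)^{-1}[0;I].
\]
In the notation of \eqref{eq:ode}, the function $d=y-X_*x$ is square integrable and satisfies $\dot d=H_+d+[-X_*,\ I]Ue$. If $x_0=0$, then
\[
y_0=d(0)=-\int_0^\infty e^{-H_+t}[-X_*,\ I]Ue(t)\,dt .
\]
By \eqref{eq:parseval} applied to $-H_+^T$, we get $\|P^{1/2}y_0\|\le\beta\|e\|_{L^2}$ with a moderate $\beta$. Consequently
\[
\|P^{1/2}\eta\|^2\le(1+\beta^2)\bigl(\|e\|_{L^2}^2+\|P^{1/2}(y_0-\eta)\|^2\bigr)
\]
for every $\eta$ and $w$. Comparison with \eqref{eq:lsq} gives $1-\rho_*\ge1/(1+\beta^2)$.

By \eqref{eq:inv}, the norm of $(I+Y_{*,22}P)^{-1}$ is now moderate. For $k$ as in \eqref{eq:Yerr}, the matrices $I+Y_{k,22}\widetilde P$ and $Y_{k,21}$ differ from their counterparts in \eqref{eq:formula} by moderate multiples of $\delta$. For large $c$ the first of them is therefore nonsingular, and the error bound follows. The last claim follows from Proposition~\ref{prop:K} and the continuity of \eqref{eq:formula}.
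\end{proof}

Taking $\delta=\varepsilon\kappa^{-c}$ with $\varepsilon\le1/e$, we reach accuracy $\varepsilon$ after $\mathcal O(\log^2\kappa+\log\log(1/\varepsilon))$ Lyapunov solves. The theorem assumes nothing about the sign or definiteness of $L_k$, and the stability of the matrices $\cA_k$ is part of its conclusion. By Lemma~\ref{lem:nonneg}, for $n\ge2$ it applies in particular to the minimal nonnegative solution under the hypotheses of \cite{BP} recalled in section~\ref{sec:intro}.

\subsection{Implementation details}\label{sec:impl}
Assume that the zero matrix is stabilizing and that $B$ and $C$ have low rank, and use the splitting of Lemma~\ref{lem:split}. Factors $U$ and $V$ are obtained from \eqref{eq:lowrank}. Since $K$ is a low-rank modification of $M_0^T-M_0$, the Sherman--Morrison--Woodbury formula reduces solves with $K$ to solves with $D-A^T$ and its transpose.

Let $\cD:=\diag(A_1,A_2)$. The matrix $\cA_k$ differs from $\cD$ by a matrix of rank at most $2r$, and $\cQ_{F_k}$ has rank at most $3r$. Shifted solves with $A_1$ and $A_2$ reduce to sparse ones, for example
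\[
(sI-A_1)^{-1}=\bigl((1+s)D^T+(1-s)A\bigr)^{-1}(D^T-A).
\]
Step 1 can thus be carried out by the low-rank ADI method in $LDL^T$ form \cite{LMS}. Because $\cA_k$ is stable, this inner iteration converges for any cyclically repeated set of positive shifts. If $Y_k=[Z_1;Z_2]\,\Theta\,[Z_1;Z_2]^T$ with a small matrix $\Theta$, then step 3 reads
\[
X_k=-Z_2\,(I+\Theta Z_2^TPZ_2)^{-1}\Theta\,Z_1^T .
\]
No dense matrix of order $n$ is formed.

The numerical ranks of the exact iterates can be bounded uniformly in $k$, at the rate of the ADI method for the open-loop matrix $\cD$. The argument is the displacement rank argument of \cite{BBuj,BT}.

\begin{proposition}\label{prop:rank}
Suppose that $X_*$ exists. Let $\phi(s)=\prod_{i=1}^j(s+\alpha_i)/(s-\alpha_i)$ with $\alpha_i>0$. There is an absolute constant $c$ such that the singular values of the exact iterates satisfy
\[
\sigma_{4rj+1}(Y_k),\ \sigma_{4rj+1}(X_k)\le\kappa^c\,\|\phi(\cD)\|^2\qquad(k\ge1).
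\]
The same bound holds for $Y_*$ and $X_*$.
\end{proposition}
\begin{proof}
Put $\widehat V_1=[V_1;0]$ and $\widehat V_2=[0;V_2]$. Steps 1 and 2 give
\[
\cD^TY_k+Y_k\cD=\widehat V_1\widehat V_2^TY_k+Y_k\widehat V_2\widehat V_1^T-\widehat V_1\widehat V_1^T+F_{k-1}^TF_k+F_k^TF_{k-1}-F_{k-1}^TF_{k-1},
\]
which has rank at most $4r$. For $\cD_\alpha:=(\cD+\alpha I)(\cD-\alpha I)^{-1}$ we have
\[
Y_k-\cD_\alpha^TY_k\cD_\alpha=-2\alpha(\cD-\alpha I)^{-T}(\cD^TY_k+Y_k\cD)(\cD-\alpha I)^{-1}.
\]
By telescoping, $Y_k-\phi(\cD)^TY_k\phi(\cD)$ has rank at most $4rj$, so $\sigma_{4rj+1}(Y_k)\le\|\phi(\cD)\|^2\|Y_k\|$. The bound for $X_k$ follows from \eqref{eq:inv}. The norms involved are moderate, because $Y_1\succeq Y_k\succeq Y_*$ and by the proof of Theorem~\ref{th:inexact}. Letting $k\to\infty$ gives the last claim.
\end{proof}

\section{Examples}\label{sec:ex}
The first example shows that Theorem~\ref{th:conv} has no counterpart for Newton's method applied directly to \eqref{eq:TR}.

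\begin{example}\label{ex:fail}
Let
\[
A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad C=\begin{bmatrix}0&2\\2&0\end{bmatrix},\quad D=\begin{bmatrix}1&1\\-1&1\end{bmatrix}.
\]
For $x\in\mathbb C$ write $\langle x\rangle:=(\operatorname{Re}x)I+(\operatorname{Im}x)A$. For $X=B\langle x\rangle$, which is symmetric, we have
\[
\cR_T(X)=-B\langle(x-1)(x-2i)\rangle,\qquad A_X=\langle i-x\rangle,\qquad D_X^T=\langle1+i-x\rangle .
\]
Hence $X$ is stabilizing exactly when $\operatorname{Re}x<1/2$. In particular $X_0=0$ is stabilizing, and $X_*=B\langle2i\rangle$.

Apply Newton's method to \eqref{eq:TR} from $X_0=0$, with arbitrary step sizes $s_k\in[0,2]$. As long as the Newton equations are uniquely solvable, the iterates have the form $B\langle x_k\rangle$. In the variable $u=(x-\frac12-i)/(\frac12-i)$ the solution $X_*$ corresponds to $u=-1$, and the iteration is
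\[
u_{k+1}=\Bigl(1-\frac{s_k}2\Bigr)u_k+\frac{s_k}{2u_k},\qquad u_0=\frac{3-4i}5 .
\]
Thus $\operatorname{Re}u_k>0$ for all $k$, and the distance from the $k$-th iterate to $X_*$ always exceeds $\sqrt5/2$. Algorithm~1, in contrast, converges to $X_*$ by Theorem~\ref{th:conv}.
\end{example}

The proofs of Theorem~\ref{th:exist}(i) and (ii), of formula \eqref{eq:formula}, of Theorems~\ref{th:conv} and \ref{th:inexact}, and of Proposition~\ref{prop:rank} use only the splitting \eqref{eq:split} and the property \eqref{eq:graph} of $X_*$. They do not need $A_1$ and $A_2$ to have the same order. These results therefore hold for any real matrix $H$ that satisfies \eqref{eq:graph}. We record two cases.

\begin{example}\label{ex:nare}
Consider the nonsymmetric Riccati equation $DX+XA-XBX+C=0$, with $X$ possibly rectangular and with no sign conditions. Suppose that it has a solution $X_*$ for which $-(A-BX_*)$ and $-(D-X_*B)$ are stable. Then \eqref{eq:graph} holds for
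\[
H=\begin{bmatrix}-A&B\\C&D\end{bmatrix},
\]
and Algorithm~1 converges to $X_*$. If $-A$ and $-D$ are stable, one can take $H_0=\diag(-A,D)$ and $r\le\rank B+\rank C$.
\end{example}

\begin{example}\label{ex:care}
Consider $A^TX+XA-XGX+Q=0$ with symmetric $G$ and $Q$ of arbitrary inertia, as in $H_\infty$ control and zero-sum games. Suppose that it has a symmetric solution $X_*$, not necessarily semidefinite, for which $A-GX_*$ is stable. Then \eqref{eq:graph} holds for
\[
H=\begin{bmatrix}A&-G\\-Q&-A^T\end{bmatrix},
\]
and Algorithm~1 converges to $X_*$. If $A$ is stable, one can take $H_0=\diag(A,-A^T)$ and $r\le\rank G+\rank Q$. The problem is then reduced to one Lyapunov equation and one Riccati equation with a semidefinite quadratic term, both with low-rank data.
\end{example}

\section{Conclusions}\label{sec:concl}
Whenever a T-Riccati equation has a stabilizing solution, that solution can be recovered from a single symmetric Riccati equation of twice the order with a semidefinite quadratic term. This gives a Newton--Kleinman method that converges without sign conditions on the coefficients. It tolerates sufficiently small inner residuals of any sign, and its number of steps is polylogarithmic in the condition number \eqref{eq:kappa}. It retains sparsity and low rank when the zero matrix is stabilizing. The same holds for ordinary nonsymmetric Riccati equations and for symmetric ones with indefinite terms.

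Several points are not covered. The critical case, in which $M+\zeta M^T$ is singular for some $|\zeta|=1$, has no stabilizing solution and lies outside our convergence theorems. We have counted Lyapunov solves and not inner iterations, and we have not reported numerical experiments. Finally, \eqref{eq:popov} shows that the auxiliary equation plays the role of normal equations, so its conditioning can be worse than that of the original problem. A square root formulation and an analysis of rounding errors are natural next steps.

\begin{thebibliography}{99}
\bibitem{BallRan} J.~A. Ball and A.~C.~M. Ran, \emph{Left versus right canonical Wiener--Hopf factorization}, in Constructive Methods of Wiener--Hopf Factorization, Birkh\"auser, 1986.
\bibitem{BBQ} S. Barrachina, P. Benner, and E.~S. Quintana-Ort\'\i, \emph{Efficient algorithms for generalized algebraic Bernoulli equations based on the matrix sign function}, Numer. Algorithms, 46 (2007).
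\bibitem{BT} B. Beckermann and A. Townsend, \emph{On the singular values of matrices with displacement structure}, SIAM J. Matrix Anal. Appl., 38 (2017).
\bibitem{BBuj} P. Benner and Z. Bujanovi\'c, \emph{On the solution of large-scale algebraic Riccati equations by using low-dimensional invariant subspaces}, Linear Algebra Appl., 488 (2016).
\bibitem{BB} P. Benner and R. Byers, \emph{An exact line search method for solving generalized continuous-time algebraic Riccati equations}, IEEE Trans. Automat. Control, 43 (1998).
\bibitem{BHW} P. Benner, J. Heiland, and S.~W.~R. Werner, \emph{A low-rank solution method for Riccati equations with indefinite quadratic terms}, Numer. Algorithms, 92 (2023).
\bibitem{BHSW} P. Benner, M. Heinkenschloss, J. Saak, and H.~K. Weichelt, \emph{An inexact low-rank Newton-ADI method for large-scale algebraic Riccati equations}, Appl. Numer. Math., 108 (2016).
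\bibitem{BIMP} P. Benner, B. Iannazzo, B. Meini, and D. Palitta, \emph{Palindromic linearization and numerical solution of nonsymmetric algebraic T-Riccati equations}, BIT, 62 (2022); arXiv:2110.03254.
\bibitem{BP} P. Benner and D. Palitta, \emph{On the solution of the nonsymmetric T-Riccati equation}, arXiv:2003.03693 (2020); published in Electron. Trans. Numer. Anal., 54 (2021). We refer to the arXiv version.
\bibitem{BermanP} A. Berman and R.~J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}, SIAM, 1994.
\bibitem{FHS} F. Feitzinger, T. Hylla, and E.~W. Sachs, \emph{Inexact Kleinman--Newton method for Riccati equations}, SIAM J. Matrix Anal. Appl., 31 (2009).
\bibitem{GKR} G.~J. Groenewald, M.~A. Kaashoek, and A.~C.~M. Ran, \emph{Wiener--Hopf factorization indices of rational matrix functions with respect to the unit circle in terms of realization}, Indag. Math., 34 (2023).
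\bibitem{GuoLaub} C.-H. Guo and A.~J. Laub, \emph{On the iterative solution of a class of nonsymmetric algebraic Riccati equations}, SIAM J. Matrix Anal. Appl., 22 (2000).
\bibitem{GuoLiang} Z.-C. Guo and X. Liang, \emph{Flexible fixed-point iteration and its applications for nonsymmetric algebraic Riccati equations}, arXiv:2509.25942.
\bibitem{IMP} B. Iannazzo, B. Meini, and F. Poloni, \emph{Deflating subspaces of T-palindromic pencils and algebraic T-Riccati equations}, 2023.
\bibitem{Kleinman} D.~L. Kleinman, \emph{On an iterative technique for Riccati equation computations}, IEEE Trans. Automat. Control, 13 (1968).
\bibitem{LR} P. Lancaster and L. Rodman, \emph{Algebraic Riccati Equations}, Oxford University Press, 1995.
\bibitem{LMS} N. Lang, H. Mena, and J. Saak, \emph{On the benefits of the $LDL^T$ factorization for large-scale differential matrix equation solvers}, Linear Algebra Appl., 480 (2015).
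\bibitem{Lanzon} A. Lanzon, Y. Feng, B.~D.~O. Anderson, and M. Rotkowitz, \emph{Computing the positive stabilizing solution to algebraic Riccati equations with an indefinite quadratic term via a recursive method}, IEEE Trans. Automat. Control, 53 (2008).
\bibitem{PBJ} B. Pang, T. Bian, and Z.-P. Jiang, \emph{Robust policy iteration for continuous-time linear quadratic regulation}, IEEE Trans. Automat. Control, 67 (2022).
\bibitem{SW} J. Saak and S.~W.~R. Werner, \emph{Using $LDL^T$ factorizations in Newton's method for solving general large-scale algebraic Riccati equations}, arXiv:2402.06844.
\bibitem{ZDG} K. Zhou, J.~C. Doyle, and K. Glover, \emph{Robust and Optimal Control}, Prentice Hall, 1996.
\end{thebibliography}

\end{document}
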